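# Nearest Neighbor Complexity When $k$ Exceeds the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-nearest neighbors classifier stores $m$ labeled anchors and lets the $k$ closest ones vote. DiCicco, Podolskii and Reichman (2024) proved lower bounds on $m$ from the fact that at most $\binom mk$ sets of voters can occur. In dimension $n$, this method gives no superpolynomial bound once $k\ge n$.

We show that for real inputs the effective number of voter sets is far smaller. Wherever the anchors are placed, $m\cdot\big((1+k/n)\operatorname{polylog}(m+n)\big)^n$ sets account for 99% of Gaussian inputs. The main tool is a dimension-free bound on the boundary of a Voronoi diagram, in which each cell is measured by its own covariance.

As a consequence, we obtain exponential average-case lower bounds for every polynomial $k$. The $q\times\dots\times q$ checkerboard on $[0,1]^n$ can be approximated to any accuracy with fewer than $4nq$ anchors and $2nq$ neighbors. For $q\ge n$ and $k\le n^{1-\delta}q$, even 51% accuracy requires $\exp(n^{\Omega(\delta)})$ anchors. This yields a hierarchy in $k$ that is tight up to polylogarithmic factors.

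## 1 Introduction

A $k$-nearest neighbors classifier has two resources: the number $m$ of anchors it stores, and the number $k$ that vote on each input. Hajnal, Liu and Turán [12] asked for strong lower bounds on $m$ and for an understanding of what $k$ contributes.

DiCicco, Podolskii and Reichman [8] gave the first such bounds. They simulate $k$ neighbors by a single neighbor using $\binom mk$ anchors, and deduce that inner product mod 2 requires $2^{\Omega(n/k)}$ anchors. They also show that on the Boolean cube, lower bounds for unrestricted $k$ run into open problems about $\mathsf{SYM}\circ\mathsf{MAJ}$ circuits.

This leaves the role of $k$ open in the range $k\ge n$. For example, can a classifier with $n^2$ neighbors do the work of one with $n^3$ neighbors, if it may store a subexponential number of anchors? We show that for real inputs it cannot, even approximately.

**Our results.** The main result, Theorem 1, replaces the count $\binom mk$. For arbitrary anchors, all but an $\varepsilon$ fraction of Gaussian inputs have their $k$ nearest anchors in a fixed family of
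$$m\cdot O_\varepsilon\!\Big((1+k/n)\log^{3/2}(m+n)\Big)^{n}$$
sets. Apart from logarithms, $m$ appears only to the first power. A version holds for every log-concave density. The theorem improves the simulation of [8] when a small error is allowed (Corollary 3). It also limits how well a point can be located from its $k$ nearest anchors (Corollary 4).

We then study the checkerboard $(-1)^{\sum_i\lfloor qx_i\rfloor}$ under the uniform distribution on $[0,1]^n$. Theorem 7 shows that 51% accuracy requires
$$n+k\ \ge\ \Omega\!\left(\frac{nq}{m^{16/n}\log^7(m+n)}\right),$$
while Theorem 5 achieves any accuracy with $m,k=O(nq)$. Take $q=n^a$ for an integer $a\ge1$, and fix $0<\delta\le1$. Then polynomially many anchors suffice with $2n^{a+1}$ neighbors, and $\exp(\Omega(n^{\delta/7}))$ anchors are needed with $n^{a+1-\delta}$ neighbors. Corollaries 8 and 9 state the resulting hierarchy and the trade-off between $m$ and $k$.

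The lower bounds allow the output to be any function of the set of $k$ nearest anchors. They do rely on the inputs being real. We do not obtain a lower bound for superlinear $k$ on $\{0,1\}^n$, or any new circuit lower bound.

**Related work.** Salzberg et al. [16] studied the number of anchors needed for geometric concepts. Recent work on the Boolean model includes [1, 15]. For the circuit classes behind the barrier of [8], see [18, Section 1.3]. We know of no earlier superpolynomial average-case separation between two values of $k\ge n$. Oscillating targets play a similar role in depth separations for neural networks [11, 17].

The worst-case size of higher-order Voronoi diagrams was studied by Clarkson and Shor [6], whose random sampling method we use. Voronoi diagrams of random points in a ball of fixed dimension have linear expected size [9], and Dasgupta and Tosh [7] analyze top-$k$ codes with random anchors. In Theorem 1 the anchors are arbitrary and only the input is random. Corollary 4 is analogous to the bound of Thao and Vetterli [19] on quantization by hyperplanes.

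Nazarov [14] studied the Gaussian perimeter of a single convex set, and the dilation identity behind our Lemma 2 is standard in that subject. The new step is to sum this identity over a partition, which cancels its dependence on the dimension. The construction in Theorem 5 adapts a gadget from [8].

**Organization.** Section 2 gives definitions and the cited facts. Section 3 compares $k$ neighbors with one neighbor. Section 4 proves the bounds for the checkerboard. The two longer proofs are in Appendix A.

## 2 Preliminaries

We use the following notation.

- A *form* is an affine function on $\mathbb R^n$.
- $\gamma$ is the standard Gaussian measure, $\varphi$ is its density, and $B$ is the closed unit ball.
- $C$ and $c$ are positive absolute constants that may change from line to line.
- $\ell:=\ln(4(m+n))\ge2$ and $w:=n/(n+k)$.

### 2.1 Nearest neighbor rules

**Definition 1.** Let $L_1,\dots,L_m$ be distinct forms and let $1\le k\le m$. For almost every $x$ their values are distinct, and we write $T(x)$ for the set of indices of the $k$ smallest. A *$k$-rule of size $m$* is a function $x\mapsto g(T(x))\in\{\pm1\}$, where $g$ is arbitrary.

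A $k$-nearest neighbors classifier with anchors $p_i$ is a $k$-rule with $L_i(x)=|p_i|^2-2\langle p_i,x\rangle$. Conversely, as in [8], any forms can be realized by anchors after padding the input with one zero coordinate. For $L_i=\langle a_i,x\rangle+b_i$, use the anchor $(-a_i/2,h_i)$ with $h_i^2=b_i-|a_i|^2/4+A$, where $A$ is a large common constant.

**Definition 2.** The *cell* of a $k$-set $T$ is the polyhedron $\{x: L_i(x)\le L_j(x)\text{ for all } i\in T,\ j\notin T\}$. A *piece* is the intersection of a cell with a box of the grid $w\mathbb Z^n$. We ignore cells and pieces of measure zero. Cells with $k=1$ are called *Voronoi cells*.

Pieces are convex, and a $k$-rule is constant almost everywhere on each piece.

**Definition 3.** The *checkerboard* is $\mathsf{CB}_{n,q}(x)=\chi(qx)$ for $x\in[0,1]^n$, where $\chi(y)=(-1)^{\sum_i\lfloor y_i\rfloor}$.

### 2.2 Log-concave distributions

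Linear images of log-concave distributions are log-concave, and so are their restrictions to convex sets. We use four further facts.

- **(F1)** A log-concave real random variable with standard deviation $s$ has density at most $1/s$ [13]. If it is nonnegative, then its mean is at least $s$ [3].
- **(F2)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|u|}$ at every point $u$ [5, 13].
- **(F3)** The measure $\gamma$ conditioned on a convex set has covariance $\Sigma\preceq I$ [4].
- **(F4)** Let $Y$ be log-concave in $\mathbb R^n$ with covariance $\Sigma\succ0$, and let $W\sim N(0,t^2\Sigma)$ be independent of $Y$. The total variation distance between $Y$ and $Y+W$ is at most $Cnt$ [10].

## 3 $k$-nearest neighbors vs. nearest neighbors

For $k\le n/2$, all $\binom mk$ cells can be nonempty. The forms $L_i(x)=\sum_{d=1}^n i^dx_d$ are an example. Our main theorem says that far fewer cells carry almost all of the measure.

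**Theorem 1.** *For any $m$ distinct forms on $\mathbb R^n$, any $k\le m$ and any $0<\varepsilon<1$, some collection of at most*
$$D=m\left(\frac{C\,\ell^{3/2}\,(1+k/n)}{\varepsilon^{6}}\right)^{n}$$
*pieces has Gaussian measure at least $1-\varepsilon$. In particular, so does some collection of at most $D$ cells.*

*For an arbitrary log-concave density, the statement about cells holds with $n\ell^{1/2}$ in place of $\ell^{3/2}$.*

The proof is in Appendix A.1. We take the Voronoi diagram of about $m/k$ sampled forms and cut each of its cells into patches. On a typical patch only $O_\varepsilon(k)$ forms compete, so the remaining count does not involve $m$.

This requires a typical point to be far from the boundary of its Voronoi cell. In Euclidean distance that is false, since the cells may be thin slabs. We therefore measure each cell by its own covariance. Let $V$ be a Voronoi cell, and let $\Sigma$ be the covariance of $\gamma$ conditioned on $V$. Call $x\in V$ *$\rho$-deep* if $x+\rho\Sigma^{1/2}B\subseteq V$.

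**Lemma 2.** *In the Voronoi diagram of at most $m$ forms, the points that are not $\rho$-deep have Gaussian measure at most $7\rho\ell$.*

*Proof.* We may assume $\rho\le1/(7\ell)$. Consider a cell $V$ with conditional mean $\mu_V$ and covariance $\Sigma$. For a facet $F$ of $V$ with outer unit normal $\nu$, set
$$s_F=\sqrt{\nu^{\top}\Sigma\nu},\qquad a_F=\int_F\varphi,$$
and let $h_F$ be the distance from $\mu_V$ to the hyperplane of $F$.

The distance from a random point of $V$ to this hyperplane is nonnegative and log-concave. It has mean $h_F$ and standard deviation $s_F$, so (F1) gives $h_F\ge s_F$. The divergence theorem for the field $(x-\mu_V)\varphi(x)$ now gives
$$\sum_F s_Fa_F\le\sum_Fh_Fa_F=\int_V(n-|x|^2)\,d\gamma+\gamma(V)|\mu_V|^2 .$$
When we sum over all cells, the integrals add up to zero. Also, by Jensen's inequality,
$$e^{|\mu_V|^2}\le\mathbb E\big[e^{\langle\mu_V,X\rangle}\mid X\in V\big]\le e^{|\mu_V|^2/2}/\gamma(V),$$
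so $|\mu_V|^2\le2\ln(1/\gamma(V))$. Therefore
$$\sum_V\sum_F s_Fa_F\le2\sum_V\gamma(V)\ln\frac1{\gamma(V)}\le2\ln m.\tag{1}$$

Now suppose $x\in V$ is not $\rho$-deep. The largest ellipsoid $x+t\Sigma^{1/2}B$ inside $V$ has $t<\rho$. It touches some facet $F$ at the point $z=x+tu_F$, where $u_F=\Sigma\nu/s_F$. By (F3), $|u_F|\le1$. If $\langle x,u_F\rangle\le1/\rho$, then
$$\varphi(x)/\varphi(z)=\exp\big(t\langle x,u_F\rangle+t^2|u_F|^2/2\big)\le3.$$
The map $(z,t)\mapsto z-tu_F$ on $F\times[0,\rho]$ has Jacobian $\langle u_F,\nu\rangle=s_F$. By (1), all such points $x$ together have measure at most $6\rho\ln m$.

The remaining points satisfy $\langle x,u_F\rangle>1/\rho$ for one of at most $m^2$ pairs $(V,F)$. Their measure is at most $m^2e^{-1/(2\rho^2)}\le e^{-1/\rho}\le\rho$. ∎

Theorem 1 has two immediate consequences.

**Corollary 3.** *Every $k$-rule of size $m$ agrees, outside a set of Gaussian measure $\varepsilon$, with a $1$-nearest neighbor classifier that has at most $D$ anchors in $\mathbb R^{n+1}$.*

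*Proof.* Following [8], use the forms $\sum_{i\in T}L_i$ with labels $g(T)$, but keep only the sets $T$ supplied by Theorem 1. Whenever $T(x)$ is one of these sets, its form is the smallest at $x$. ∎

**Corollary 4.** *Let $0<\varepsilon<1/2$ and $R=Cm^{1/n}\ell^{3/2}\varepsilon^{-7}$. Pieces of total Gaussian measure at least $1-2\varepsilon$ have a conditional covariance $\Sigma$ satisfying*
$$\Sigma_{ii}\le w^2\ \text{ for all } i,\qquad \det\Sigma\ge(w/R)^{2n}.$$
*Consequently, every estimate of $X\sim\gamma$ from $T(X)$ has mean squared error at least $c\,nw^2/(m^{2/n}\ell^3)$.*

*Proof.* Take the pieces from Theorem 1 and discard those of measure below $\varepsilon/D$. Each piece lies in a box of side $w$, which gives the first bound.

On a remaining piece the conditional density is at most $(2\pi)^{-n/2}D/\varepsilon$. Its entropy is therefore at least $\frac n2\ln2\pi-\ln(D/\varepsilon)$. The entropy is also at most $\frac12\ln((2\pi e)^n\det\Sigma)$, which gives the second bound.

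For the last claim, take $\varepsilon=1/4$ and use $\operatorname{tr}\Sigma\ge n(\det\Sigma)^{1/n}$. ∎

## 4 New bounds for the $k$-nearest neighbors complexity of the checkerboard

Throughout this section, accuracy refers to the uniform distribution on $[0,1]^n$.

### 4.1 An upper bound

**Theorem 5.** *Let $1\le p\le q$ be integers and let $k=2n(p-1)+1$. Then $\mathsf{CB}_{n,q}$ is approximated with arbitrarily small error by $k$-nearest neighbors classifiers with $\lceil q/p\rceil^n(2k-1)$ anchors in $\mathbb R^{n+1}$. For $p=q$, the anchors can be taken in $\mathbb R^n$.*

*Proof.* First let $p=q$. Put $K=n(q-1)$ and $z=(-1,\dots,-1)$, and reflect $z$ in each of the $K$ hyperplanes $x_i=t/q$ with $0<t<q$. For almost every $x$, exactly $s(x)=\sum_i\lfloor qx_i\rfloor$ of the reflections are closer to $x$ than $z$ is.

Replace each reflection by two anchors with opposite labels, within distance $\eta$ of it. Replace $z$ by the anchors $z-u\eta e_1$ for $u=1,\dots,2K+1$. Their distances from any point of the cube increase with $u$. Label them
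$$a,\ -a,-a,\ a,a,\ -a,-a,\ \dots\qquad\text{where } a=(-1)^K.$$
The first $2v+1$ of these labels sum to $(-1)^va$.

For almost every $x$ and all small enough $\eta$, the $k$ nearest anchors consist of $s(x)$ cancelling pairs and the first $2(K-s(x))+1$ anchors near $z$. The vote is $(-1)^{s(x)}$. Hence the error tends to zero with $\eta$.

For general $p$, cover the board by $\lceil q/p\rceil^n$ blocks with $p$ squares per side. These blocks are cut out by the Voronoi diagram of their centers. Build the preceding $2k-1$ forms for each block, and add to each of them $A$ times the form of the block's center. For almost every $x$ and all large enough $A$, the forms of the block containing $x$ precede all others. ∎

**Remark 1.** In this construction, different squares receive different sets $T(x)$. When $p$ divides $q$, the number of squares is $q^n\ge\frac m{2k}\big(\frac{1+k/n}{2}\big)^n$. So for the uniform density, Theorem 1 is tight up to a factor $k\cdot O_\varepsilon(n\ell^{1/2})^n$.

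### 4.2 A lower bound for large $k$

Large volume alone does not make a convex set balanced, because a thin diagonal needle can stay within one color. Corollary 4 also bounds the variances, and the two conditions together suffice. The following lemma is proved in Appendix A.2.

**Lemma 6.** *Let $Y$ be log-concave in $\mathbb R^n$ with covariance $\Sigma$. Suppose that $\Sigma_{ii}\le\lambda^2$ for all $i$ and that $\det\Sigma\ge(\lambda/R)^{2n}$, where $R\ge1$. Put $\sigma=\lambda/(2R)^4$. Then*
$$|\mathbb E\chi(Y)|\le C\big(\sigma^{-1/2}+n^{-1/6}\big).$$

**Theorem 7.** *Let $0<\varepsilon\le1/2$ and $n\ge C\varepsilon^{-6}$. If a $k$-rule of size $m$ has accuracy at least $1/2+\varepsilon$ on $\mathsf{CB}_{n,q}$, then*
$$\frac{nq}{n+k}\le C\varepsilon^{-30}\,m^{16/n}\,\ell^{7}.$$

*Proof.* We first treat Gaussian inputs. Let $f$ be a $k$-rule of size $m$, let $X\sim\gamma$, and let $q'>0$ and $b\in\mathbb R^n$. Apply Corollary 4 with $\varepsilon/4$. On each resulting piece $f$ is constant, and Lemma 6 applies to $q'X+b$ with $\lambda=q'w$. Hence
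$$\big|\mathbb E f(X)\chi(q'X+b)\big|\le\frac\varepsilon2+C\left(\frac{m^{4/n}\ell^6}{\varepsilon^{28}q'w}\right)^{1/2}+Cn^{-1/6}.\tag{2}$$

To pass to the cube, let $U$ be uniform on $[1/4,3/4]$, let $Z\sim N(0,1)$, and let $s=1/(8\sqrt{\ln n})$. The variable $U+sZ$ has density at most $2$, and it leaves $[0,1]$ with probability at most $2/n^2$. Its law $\mu_1$ conditioned on $[0,1]$ therefore has density at most $3$. So the uniform law on $[0,1]$ can be written as $\frac13\mu_1+\frac23\mu_2$, where $\mu_2$ has a density.

Sample each coordinate from this mixture. Except with probability $O(1/n)$, the number $n'$ of coordinates drawn from $\mu_1$ is at least $n/4$. Removing the conditioning in $\mu_1$ changes the joint law by $O(1/n)$ in total variation.

The given rule has correlation at least $2\varepsilon$ with $\chi(qx)$. We can therefore fix everything except the variables $Z$, with $n'\ge n/4$, and retain correlation $2\varepsilon-O(1/n)$. Almost every such fixing leaves the forms distinct.

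Now apply (2) in dimension $n'$ with $q'=qs$. Since $n\ge C\varepsilon^{-6}$, the middle term of (2) must be at least $\varepsilon$. Thus
$$\frac{qs\,n'}{n'+k}\le C\varepsilon^{-30}m^{4/n'}\ell^6.$$
The theorem follows from $n/4\le n'\le n$ and $1/s\le8\ell$. ∎

### 4.3 The role of $k$

Assume that $n$ exceeds a suitable absolute constant.

**Corollary 8.** *For every $k\ge n$ and $t\ge1$, there is a classifier $f$ with $O(tk)$ anchors in $\mathbb R^n$ and $O(tk)$ neighbors with the following property. Every rule with at most $k$ neighbors that agrees with $f$ on 51% of $[0,1]^n$ has size $m$ satisfying*
$$\log(m+n)=\Omega\big(\min\{n,\,t^{1/7}\}\big).$$

*Proof.* Take $q=\lceil t(n+k)/n\rceil$. Let $f$ approximate $\mathsf{CB}_{n,q}$ with error $0.005$, as in Theorem 5 with $p=q$. By Theorem 7, either $m>2^n$ or $t\le C\ell^7$. ∎

For polynomial $k$, raising $k$ by a factor $O(\log^8n)$ already gives a superpolynomial separation. A factor $O(n^7)$ gives a separation of $2^{\Omega(n)}$.

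**Corollary 9.** *Let $t=nq/(n+k)\ge n^{15}$. Fix an accuracy between 51% and 99%, and let $m^*$ be the least size of a rule with at most $k$ neighbors that attains it on $\mathsf{CB}_{n,q}$. Then*
$$t^{n/32}\le m^*\le2k\,(7t)^n.$$

*Proof.* If $m^*<t^{n/32}$, then Theorem 7 gives $\sqrt t\le C(n\ln t)^7$. This is false for $t\ge n^{15}$. For the upper bound, apply Theorem 5 with $p=\max\{1,\lfloor k/2n\rfloor\}$. ∎

## 5 Conclusion

On real inputs, additional anchors are a very poor substitute for additional neighbors. The main question left open is whether the same holds on the Boolean cube for some superlinear $k$. Our proof uses a continuous dilation in Lemma 2, and we do not know a discrete replacement for it. It would also be interesting to find the correct power of $\ell$ in Theorem 1, and to remove the extra factor $n$ for general log-concave densities.

## A Omitted proofs

### A.1 Proof of Theorem 1

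Set
$$\eta=\varepsilon/17,\qquad\rho=\eta/(56\ell),\qquad N=\lceil k/\eta^2\rceil.$$
For a nonempty set $S\subseteq[m]$, consider the Voronoi diagram of the forms in $S$. Let $j=j(x)\in S$ index the smallest of these forms at $x$, and let $V_j$ be its cell. Write $\mu_j$ and $\Sigma_j$ for the conditional mean and covariance on $V_j$. For a form $A$, write $\operatorname{sd}_j(A)$ for its conditional standard deviation on $V_j$. Define the *list*
$$\Lambda(x)=\{i\in[m]:L_i(x)-L_j(x)\le\rho\operatorname{sd}_j(L_i-L_j)\}.$$

**Lemma 10.** *If $m>N$, there is a set $S$ of size at most $m/k$ for which both of the following hold with probability at least $1-16\eta$ over $X\sim\gamma$:*

1. *$L_i(X)\le L_{j(X)}(X)$ for all $i\in T(X)$.*
2. *$|\Lambda(X)|\le N$.*

*Proof.* Let $a=\lceil\eta m/k\rceil$ and $b=\lceil\eta^2m/k\rceil$. Since $m>N$, we have $a\le2\eta m/k$ and $b/a\le2\eta$. Draw $a+b$ independent uniform indices. Let $S$ consist of the first $a$ of them, and let $S^+$ consist of all of them. A superscript $+$ refers to the diagram of $S^+$. Probabilities are taken over $X$ and the draws.

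Condition 1 can fail only if $S$ meets $T(X)$. This has probability at most $ak/m\le2\eta$.

For condition 2, we bound the probabilities of three events.

- The event $j^+(X)\ne j(X)$ has probability at most $b/(a+b)\le2\eta$, by exchangeability of the draws.
- Call $V_j$ *eroded* if its subset $V_j^+$ has less than half of its measure. The probability that $X$ lies in an eroded cell is at most twice the preceding probability, hence at most $4\eta$.
- By Lemma 2, $X$ fails to be $8\rho$-deep in the diagram of $S^+$ with probability at most $56\rho\ell=\eta$.

Suppose that none of these events occurs. We claim that $S^+$ misses $\Lambda(X)\setminus\{j\}$. Otherwise, take an index $i$ in both sets and put $A=L_i-L_j$. If $A$ were constant, it would be negative, contradicting $j^+=j$.

So $A$ is nonconstant. By (F1), its conditional density on $V_j$ is at most $1/\operatorname{sd}_j(A)$. Since $V_j$ is not eroded, its conditional density on $V_j^+$ is at most $2/\operatorname{sd}_j(A)$. A variable with density at most $M$ has variance at least $1/(12M^2)$. Thus $\operatorname{sd}_j(A)\le7\operatorname{sd}_j^+(A)$, and
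$$A(X)\le7\rho\operatorname{sd}^+_j(A).$$
It follows that $A$ is negative somewhere on $X+8\rho(\Sigma_j^+)^{1/2}B$. This contradicts the depth of $X$ and proves the claim.

Now condition on any $X$ and $S$ with $|\Lambda(X)|>N$. The last $b$ draws hit $\Lambda(X)\setminus\{j\}$ with probability at least $1-e^{-Nb/m}\ge1/2$. By the claim, $\frac12\Pr[|\Lambda(X)|>N]\le7\eta$.

The total failure probability is at most $2\eta+14\eta$, and we fix $S$ by averaging. ∎

*Good points.* If $m>N$, take $S$ from Lemma 10. If $m\le N$, take $S=\{1\}$, redefine every list to be $[m]$, and ignore condition 1. Call $x\in V_j$ *good* if it satisfies the conditions of Lemma 10, has no ties among the forms, lies on no grid hyperplane, and satisfies
$$|\Sigma_j^{-1/2}(x-\mu_j)|^2\le n/\eta.$$
The left side has mean $n$. By Markov's inequality, good points have measure at least $1-17\eta=1-\varepsilon$. It remains to count the pieces that contain good points.

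*Patches.* Fix $j\in S$ and use the coordinates $y=\Sigma_j^{-1/2}(x-\mu_j)$. In these coordinates, the gradient of a form $A$ has length $\operatorname{sd}_j(A)$. Let $\mathcal A$ consist of the forms $L_i-L_j$ and the $n$ coordinate functions $x_i$. Let $\mathcal U$ be the set of their nonzero gradients, normalized to unit length. Define the symmetric convex body
$$Q=\{y:|y|\le2\sqrt n,\ \ |\langle u,y\rangle|\le\sqrt{2\ell}\text{ for all }u\in\mathcal U\}.$$
A union bound gives $\gamma(Q)\ge1-\frac14-2(m+n)e^{-\ell}=\frac14$. Hence $\operatorname{vol}Q\ge(2\pi)^{n/2}/4$. This is the usual volume estimate for intersections of slabs; compare [2].

Put $\tau=\rho/(4\sqrt{2\ell})$. Choose a maximal set of centers in the ball of radius $\sqrt{n/\eta}$ such that the translates of $\tau Q$ at these centers are disjoint. The translates of $2\tau Q$ at the same centers cover the ball. We call them *patches*.

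A ball of radius $r\sqrt n$ has volume at most $(2\pi e)^{n/2}r^n$. Comparing volumes, the number of patches is at most
$$4\left(\frac{\sqrt e\,(\eta^{-1/2}+2\tau)}{\tau}\right)^n\le\big(C\ell^{3/2}\eta^{-3/2}\big)^n.\tag{3}$$
Two points $x,x'$ of a patch differ, in the coordinates $y$, by an element of $4\tau Q$. Therefore
$$|A(x)-A(x')|\le\rho\operatorname{sd}_j(A)\qquad\text{for all }A\in\mathcal A.\tag{4}$$

*Counting within a patch.* Suppose a patch contains a good point $x^*\in V_j$. For every good point $x\in V_j$ in that patch, condition 1 and (4) give $T(x)\subseteq\Lambda(x^*)$. This inclusion is trivial when $m\le N$.

By (4) and (F3), the patch has width at most $1$ in each original coordinate. So it meets at most $n(1+1/w)=2n+k$ grid hyperplanes.

In the space $\mathbb R^{n+1}$ of pairs $(x,\theta)$, consider these grid hyperplanes together with the hyperplanes $L_i(x)=\theta$ for $i\in\Lambda(x^*)$. There are $N'\le N+2n+k$ of them. For a good point $x$, choose $\theta$ just above the $k$-th smallest value $L_i(x)$. The region of the arrangement that contains $(x,\theta)$ then determines both $T(x)$ and the grid box of $x$. The number of regions is at most
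$$\sum_{i\le n+1}\binom{N'}i\le\left(e+\frac{eN'}{n+1}\right)^{n+1}\le\left(\frac{C(1+k/n)}{\eta^2}\right)^{n+1}.\tag{5}$$

Multiply (3) and (5) by $|S|\le m/k$. Since $(1+k/n)/k\le2$ and $\frac72n+2\le6n$, the product is at most $D$. This proves the Gaussian statement.

*Log-concave densities.* For a log-concave density $f$, define means, covariances and depth using $f$. We replace Lemma 2 by the following argument. Let $V$ be a Voronoi cell with conditional mean $\mu$ and covariance $\Sigma$. The inequalities $h_F\ge s_F$ give $\mu+\Sigma^{1/2}B\subseteq V$. So for $0<\rho<1$, every point of $V'=(1-\rho)V+\rho\mu$ is $\rho$-deep. Moreover,
$$\int_{V'}f\ \ge\ (1-\rho)^n\int_Vf(x)^{1-\rho}f(\mu)^\rho\,dx\ \ge\ (1-\rho)^n\int_Vf.$$
The last step uses Jensen's inequality together with $\ln f(\mu)\ge\mathbb E[\ln f(X)\mid X\in V]$.

Thus the points that are not $\rho$-deep have measure at most $n\rho$. Repeat the proof above with $\rho=\eta/(8n)$, omitting the grid, which was the only remaining use of (F3). In (3), the factor $\ell^{3/2}$ becomes $n\ell^{1/2}$. ∎

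### A.2 Proof of Lemma 6

We may assume that $\sigma$ and $n$ exceed any fixed constant. The plan is to add a small Gaussian noise that barely changes the law of $Y$, and then show that this noise randomizes $\chi$.

*Step 1: many directions are wide.* Let $d_i\le\lambda^2$ be the residual variance of $Y_i$ after linear regression on $Y_1,\dots,Y_{i-1}$. Then $\prod_id_i=\det\Sigma$. If more than $n/4$ of the $d_i$ were below $\sigma^2$, we would have $\det\Sigma\le\lambda^{2n}(2R)^{-2n}$, contrary to the hypothesis. So the set $G=\{i:d_i\ge\sigma^2\}$ has size at least $3n/4$.

Next, suppose that $t>n/4$ eigenvalues of $\Sigma$ are below $\sigma^2$. Since $\operatorname{tr}\Sigma\le n\lambda^2$, the other eigenvalues have product at most $e^t\lambda^{2(n-t)}$, by the AM–GM inequality. Then
$$\det\Sigma\le e^n\lambda^{2n}(2R)^{-2n}<(\lambda/R)^{2n},$$
again a contradiction.

So the eigenvectors with eigenvalue at least $\sigma^2$ span a space of dimension at least $3n/4$. Intersect this space with the coordinate subspace $\mathbb R^G$, and let $\Pi$ be the orthogonal projection onto the intersection. Then
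$$\operatorname{tr}\Pi\ge n/2,\qquad\sigma^2\Pi\preceq\Sigma,\qquad\Pi_{ij}=0\text{ unless }i,j\in G.$$

*Step 2: pairs are equidistributed.* We claim that for $i<j$ in $G$, the pair $(Y_i,Y_j)$ modulo $1$ has density within $C/\sigma$ of $1$.

Up to translation, write $(Y_i,Y_j)=(\alpha U_1,\ \beta U_1+\alpha'U_2)$, where $U$ has mean zero and identity covariance. By the choice of $G$, we have $\alpha,\alpha'\ge\sigma$. The density modulo $1$ is an iterated Riemann sum for the density of $U$, with mesh $1/\alpha'$ in $u_2$ and mesh $1/\alpha$ in $u_1$.

For a nonnegative unimodal function, a Riemann sum differs from the integral by at most the mesh times the supremum. By (F2), the inner sum therefore equals the marginal density at $u_1$ up to an error $Ce^{-c|u_1|}/\sigma$. In the outer sum, these errors contribute $O(1/\sigma)$ and the marginal density contributes $1+O(1/\sigma)$. This proves the claim. The claim remains true after adding any independent random vector to $Y$.

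*Step 3: adding noise.* Put $K=\min\{\sqrt\sigma,n^{1/6}\}$ and $\delta=K/n$. Since $(\delta/\sigma)^2\Sigma\succeq\delta^2\Pi$, a Gaussian vector with covariance $(\delta/\sigma)^2\Sigma$ can be written as an independent sum $W+W'$ with $W\sim N(0,\delta^2\Pi)$. Set $Y'=Y+W'$ and $\Phi(y)=\mathbb E\chi(Y'+y)$. By (F4),
$$|\mathbb E\chi(Y)|\le|\mathbb E\Phi(W)|+CK/\sigma.\tag{6}$$

*Step 4: making the noise independent.* Let $\widetilde W$ have independent coordinates $\widetilde W_i\sim N(0,\delta^2\Pi_{ii})$.

Take distinct $i,j\in G$. A mixed second difference of $\chi$, with steps $s$ and $t$ in coordinates $i$ and $j$, has absolute value at most $4$. It vanishes unless both steps cross an integer. By Step 2, the corresponding difference of $\Phi$ is at most $8|st|$ in absolute value. So every mollification of $\Phi$ satisfies $|\partial_i\partial_j\Phi|\le8$.

For a mollified $\Phi$, the standard Gaussian interpolation formula reads
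$$\mathbb E\Phi(W)-\mathbb E\Phi(\widetilde W)=\frac{\delta^2}2\sum_{i\ne j}\Pi_{ij}\int_0^1\mathbb E\,\partial_i\partial_j\Phi\big(\sqrt u\,W+\sqrt{1-u}\,\widetilde W\big)\,du.$$
We have $\sum_{i,j}|\Pi_{ij}|\le n\|\Pi\|_F\le n^{3/2}$. Since $\Phi$ is bounded and continuous, we may remove the mollification and obtain
$$|\mathbb E\Phi(W)-\mathbb E\Phi(\widetilde W)|\le4K^2/\sqrt n.\tag{7}$$

*Step 5: independent noise randomizes the parity.* Let $H=\{i:\Pi_{ii}\ge1/4\}\subseteq G$. Since $\operatorname{tr}\Pi\ge n/2$ and $\Pi_{ii}\le1$, we have $|H|\ge n/3$. Let $Z$ be the number of $i\in H$ for which $Y_i'$ lies within $\delta$ of an integer.

For each such $i$, the noise $\widetilde W_i$ has standard deviation between $\delta/2$ and $\delta$. So each parity of $\lfloor Y_i'+\widetilde W_i\rfloor$ has conditional probability at least $c$. By independence,
$$|\mathbb E\Phi(\widetilde W)|\le\mathbb E(1-c)^Z.$$
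Step 2 gives $\mathbb EZ\ge K/3$ and $\operatorname{Var}Z\le\mathbb EZ+(C/\sigma)(\mathbb EZ)^2$. By Chebyshev's inequality,
$$|\mathbb E\Phi(\widetilde W)|\le(1-c)^{K/6}+C/K+C/\sigma\le C/K.\tag{8}$$

Adding (6), (7) and (8),
$$|\mathbb E\chi(Y)|\le C\left(\frac K\sigma+\frac{K^2}{\sqrt n}+\frac1K\right)\le C\big(\sigma^{-1/2}+n^{-1/6}\big).\qquad∎$$
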